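# STATISTICAL AND POLYNOMIAL-TIME RATES FOR THE NOISE DENSITY AND ITS SCORE IN GAUSSIAN-DESIGN REGRESSION: A GAP UNDER THE CONTINUOUS LWE ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear regression with $N$ observations and $p$ independent Gaussian regressors, $2\le p\le N/4$, is considered. The noise density $f$ is smooth on a scale $\ell$. The minimax rate for a derivative $f^{(\alpha)}(t)$ of Hölder smoothness at most two, and for the ratio $f^{(\alpha)}(t)/f(t)$, is found up to a factor $N^{o(1)}$. The best rate of polynomial-time estimators is found with the same accuracy, provided that $p$ is at least a fixed power of $N$ and the continuous learning with errors (LWE) problem is hard. The two rates differ: the critical sample size is $p/\ell$ without restrictions on computation and $p/\ell^2$ in polynomial time. Under the same assumptions, there is an explicit noise density with polynomially large Fisher information for which no polynomial-time estimator of the coefficients improves on least squares by a constant factor.

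**Keywords:** Nonparametric identification, noise density, score function, minimax rate, computational complexity.

## 1. INTRODUCTION

The noise of a regression or of a dynamic system is not observed, so its probability density function (p.d.f.) is usually estimated from residuals. For a fixed smooth model this entails no asymptotic loss, see Robinson (1986) and Efromovich (2005). Koshkin and Vasil'iev (2002) obtained such a result for p.d.f. derivatives and their ratios. They assume that the difference between the residuals and the noise is negligible.

The ratios, and above all the score $f'/f$, are required for:

— locating the modes of a multimodal noise;

— evaluating its Fisher information;

— constructing identification and control algorithms that are more accurate than least squares (Bickel, 1982; Nemirovskii and Tsypkin, 1984).

With $p$ unknown coefficients, a least squares residual differs from the noise by about $\sqrt{p/N}$. The effect on the empirical distribution was studied by Mammen (1996) and Chen and Lockhart (2001). El Karoui and Purdom (2018) treated it as a Gaussian blur and proposed deconvolution. These papers concern particular procedures. The question here is whether any procedure can recover details of $f$ that are much narrower than $\sqrt{p/N}$.

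For Gaussian regressors the answer depends on the computation allowed. Up to factors $N^{o(1)}$, the smallest width that can be resolved is $p/N$. In polynomial time it is $\sqrt{p/N}$, if $p$ grows as a power of $N$ and continuous LWE is hard. Under these assumptions the kernel estimator built from residuals is nearly optimal in polynomial time on the classes considered, although it can be far from minimax.

Continuous LWE was introduced by Bruna, Regev, Song and Tang (2021), who applied it to high-dimensional Gaussian mixtures. Song, Zadik and Bruna (2021) applied it to regression with a periodic link. In the present problem the link is linear and the unknown p.d.f. is univariate.

The closest computational result known to the author is due to Diakonikolas, Gao, Kane, Lafferty and Pensia (2025). They consider recovery of the coefficients when the noise has an atom of mass $\ell$. There $p/\ell$ observations suffice, known fast algorithms use $p/\ell^2$, and their statistical query lower bound is about $\sqrt p/\ell^2$. The bound below has the full order $p/\ell^2$ and applies to all polynomial-time algorithms. It concerns smooth noise, so it does not contain their theorem. Related gaps for message passing algorithms are described by Barbier et al. (2019).

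## 2. PROBLEM SETTING

Let the pairs $(x_n,y_n)$ be observed, where

$$y_n=\lambda'x_n+\varepsilon_n,\qquad n=1,\dots,N. \qquad (1)$$

The vectors $x_n\sim N(0,I_p)$ and the scalar noises $\varepsilon_n$ with p.d.f. $f$ are mutually independent, and $\lambda\in R^p$ is unknown. In matrix form $y=X\lambda+\varepsilon$. Throughout,

$$2\le p\le N/4,\qquad 1/N\le \ell\le1,\qquad N\ge12,$$

and $p,\ell$ may depend on $N$.

Fix a point $t$, an integer $\alpha\ge0$ and a number $0<\nu\le2$. Put $\beta=\alpha+\nu$ and

$$[f]_\beta=\sup_{x\ne z}\frac{|f^{(i)}(x)-f^{(i)}(z)|}{|x-z|^{\beta-i}},$$

where $i$ is the largest integer less than $\beta$. Let $\varphi$ be the standard normal p.d.f., and fix $L>[\varphi]_\beta$. Positive constants $c,C$ do not depend on $N,p,\ell,\lambda,f$.

**Definition 1.** A p.d.f. $f$ belongs to $\mathcal N(\ell)$ if

$$\sup f\le1,\qquad \int x^2f(x)\,dx\le2,\qquad [f]_\beta\le L\ell^{-\beta}.$$

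The case $\ell=1$ is a usual Hölder class. For small $\ell$ the p.d.f. may have peaks of width $\ell$. The Landau–Kolmogorov inequalities, applied to $f(\ell\,\cdot)$, give

$$\sup|f^{(j)}|\le C\ell^{-j},\qquad [f^{(j)}]_\nu\le C\ell^{-j-\nu},\qquad 0\le j\le\alpha. \qquad (2)$$

Two functionals $\Phi(f)$ are considered. The first is $f^{(\alpha)}(t)$ on $\mathcal N(\ell)$. The second, for $\alpha\ge1$, is the ratio

$$T(t)=f^{(\alpha)}(t)/f(t)$$

on the subclass where $f(t)\ge\varphi(t)/2$. In view of (2), the risk is normalized as

$$\mathcal R(\hat\Phi)=\sup_{\lambda,f}\ \ell^{\alpha}E|\hat\Phi-\Phi(f)|.$$

The zero estimator has risk at most $C$.

**Definition 2.** An estimator or a test is *polynomial-time* if it is computed from binary digits of the data by randomized circuits of size polynomial in $N$. Two sequences of distributions are *indistinguishable* if, for every polynomial-time test, the difference between its two rejection probabilities tends to zero.

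**Definition 3.** Let $G$ be an $N\times k$ standard Gaussian matrix. Denote by $\mathcal C_1$ the law of $(G,\zeta)$, where

$$\zeta=2\pi\sqrt k\,Gw+\xi \pmod{2\pi}.$$

Here $w$ is uniform on the unit sphere of $R^k$, $\xi\sim N(0,I_N)$, and $G,w,\xi$ are independent. Denote by $\mathcal C_0$ the law under which $\zeta$ is uniform on $[0,2\pi)^N$ and independent of $G$.

**Assumption H.** For every $0<\eta<1$ and $k=\lfloor N^\eta\rfloor$, the laws $\mathcal C_0$ and $\mathcal C_1$ are indistinguishable.

This is the continuous LWE assumption with polynomially many samples. In the normalization of Bruna et al. (2021), the frequency is $\sqrt{2\pi k}$ and the noise width is $1/\sqrt{2\pi}$. They give a polynomial-time quantum reduction to this problem from worst-case approximation of the shortest vector length in $k$-dimensional lattices within polynomial factors. Their result holds for frequency at least $2\sqrt k$ and noise width in $(0,1)$, with a polynomially bounded ratio. Gupte, Vafa and Vaikuntanathan (2022) relate continuous LWE to ordinary LWE by classical reductions. Assumption H is used only where it is named.

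Put

$$v(n)=(n\ell)^{-\nu/(2\beta+1)},\qquad q_N=\Big(\frac{p}{N\ell^2}\Big)^{\nu/2},$$

$$r_{\rm pol}=\min\{1,\ v(N)+q_N\},\qquad r_{\rm all}=\min\{r_{\rm pol},\ v(N/p)\}.$$

The quantity $v(N)$ is the rate for directly observed noise. The main result, Theorem 3, identifies $r_{\rm all}$ as the minimax rate and, under Assumption H with polynomially growing $p$, identifies $r_{\rm pol}$ as the polynomial-time rate.

## 3. PROPERTIES OF TWO KERNEL ESTIMATORS

Let $K$ be a symmetric, compactly supported, piecewise polynomial p.d.f. with $\alpha+1$ continuous derivatives. For $0\le j\le\alpha$ and $\mu\in R^p$ put

$$M(\mu)=\frac1{Nh^{j+1}}\sum_{n=1}^NK^{(j)}\Big(\frac{t-y_n+\mu'x_n}{h}\Big). \qquad (3)$$

The first estimator is of the type used by Koshkin and Vasil'iev (2002). Let $\hat\lambda$ be the least squares estimator from the first $n_0=\lfloor N/2\rfloor$ observations. Then $\hat f^{(j)}(t)$ is (3) at $\mu=\hat\lambda$, with the average taken over the remaining observations.

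The second estimator uses the fact that $EM(\mu)$ is spherically symmetric about $\lambda$. Define the asymmetry of $M$ about a point $z\in R^p$ by

$$A(z)=\sup\{|M(\mu_1)-M(\mu_2)|:\ \|\mu_1-z\|=\|\mu_2-z\|\}.$$

The function $M$ is Lipschitz, so $A$ is continuous. Let $\tilde\lambda$ be the first point of a fixed dense sequence with $A(\tilde\lambda)\le\inf A+1/N$. Put $\tilde f^{(j)}(t)=M(\tilde\lambda)$.

**Theorem 1.** Let $f\in\mathcal N(\ell)$, $\lambda\in R^p$ and $0\le j\le\alpha$.

(i) For $h=\ell(N\ell)^{-1/(2\beta+1)}$,

$$\ell^jE|\hat f^{(j)}(t)-f^{(j)}(t)|\le C(v(N)+q_N).$$

(ii) If $p\le N\ell$, then for $h=\ell(N\ell/p)^{-1/(2\beta+1)}$,

$$\ell^jE|\tilde f^{(j)}(t)-f^{(j)}(t)|\le Cv(N/p)\ln N.$$

*Proof.* Since $\nu\le2$, it follows from (2) that every symmetric random variable $W$ satisfies

$$\ell^j|Ef^{(j)}(t+W)-f^{(j)}(t)|\le CE|W/\ell|^\nu. \qquad (4)$$

(i) Put $\Delta=\lambda-\hat\lambda$. Rotation invariance and the formula for the mean of an inverse Wishart matrix give

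$$E\|\Delta\|^2=\frac{p\,E\varepsilon_1^2}{n_0-p-1}\le \frac{Cp}N .$$

Given the first half of the sample, the remaining residuals are independent copies of $\varepsilon+\|\Delta\|Z$, where $Z$ is standard normal and independent of $\varepsilon$. Their p.d.f. is at most 1. Hence the conditional variance of the estimator is at most $C/(Nh^{2j+1})$.

The conditional bias is bounded by (4) with $W=hV+\|\Delta\|Z$, where $V$ has p.d.f. $K$. By Jensen's inequality the normalized error is at most

$$C\{(h/\ell)^\nu+q_N+(\ell/h)^j(Nh)^{-1/2}\}.$$

Since $h\le\ell$, the exponent $j$ may be replaced by $\alpha$. Substituting $h$ proves (i).

(ii) The law of $y_n-\mu'x_n$ depends on $\mu$ only through $\|\mu-\lambda\|$. Therefore, with $D=\sup_\mu|M(\mu)-EM(\mu)|$,

$$A(\lambda)\le2D,\qquad A(\tilde\lambda)\le2D+1/N.$$

As $p\ge2$, there is a point $\mu$ that forms an equilateral triangle with $\lambda$ and $\tilde\lambda$. For this point,

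$$|M(\tilde\lambda)-M(\mu)|\le A(\lambda),\qquad |M(\mu)-M(\lambda)|\le A(\tilde\lambda).$$

Thus, however far $\tilde\lambda$ is from $\lambda$,

$$|M(\tilde\lambda)-EM(\lambda)|\le5D+1/N. \qquad (5)$$

To bound $D$, write $K^{(j)}$ as a difference of two bounded monotone functions. The class of functions $(x,y)\mapsto K^{(j)}((t-y+\mu'x)/h)$ then has $L_2$ covering numbers at most $(C/\delta)^{Cp}$ at radius $\delta\le1$, for every probability measure (van der Vaart and Wellner, 1996, Section 2.6). Its members are uniformly bounded and have second moments at most $Ch$.

For a class with these properties, the expected supremum of the centered sample means is at most

$$C\Big\{\sqrt{ph\ln(2/h)/N}+p\ln(2/h)/N\Big\}$$

(Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1). Here $h\ge p/N$, so

$$ED\le Ch^{-j}\sqrt{p/(Nh)}\,\ln N.$$

Combining this with (5), and with (4) for $W=hV$, proves (ii). ∎

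## 4. NOISE DENSITIES THAT CANNOT BE DISTINGUISHED

Denote by $P_{f,\tau}$ the law of $(X,y)$ in (1) when $\lambda\sim N(0,\tau^2I_p)$ is independent of $(X,\varepsilon)$. Total variation distance is denoted by TV. Consider the p.d.f.

$$f_{a,\omega,\vartheta}(x)=\frac{\varphi(x)\{1+a\cos(\omega x+\vartheta)\}}{1+ae^{-\omega^2/2}\cos\vartheta},\qquad 0\le a\le\tfrac12. \qquad (6)$$

The next theorem converts continuous LWE samples into regression data. It is unconditional.

**Theorem 2.** Let $1\le k<p$, $1/N\le\tau^2\le1$ and

$$63\sqrt{kN/p}\le\omega\le N^C.$$

Put $f_0=\varphi$ and $f_1=f_{a,\omega,\vartheta}$. There is a randomized map $\Psi$, computable in polynomial time to any polynomial number of digits, such that

$$\mathrm{TV}(\Psi(\mathcal C_i),P_{f_i,\tau})\le e^{-p/4}+e^{-N/2}+Ne^{-\omega^2/4},\qquad i=0,1. \qquad (7)$$

*Proof.* Put $\sigma^2=1/(25N)$. The map has three steps.

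*Step 1: a Gaussian hidden vector.* Draw $R$ distributed as the norm of an $N(0,\sigma^2I_p)$ vector. By the Chernoff bound, $R\ge\frac1{10}\sqrt{p/N}$ outside an event of probability at most $e^{-p/4}$. In that case $\omega R\ge2\pi\sqrt k$. Otherwise the output is arbitrary.

Draw an $N\times(p-k)$ standard Gaussian matrix $W$, with first column $W_1$, and a uniformly distributed orthogonal $p\times p$ matrix $O$. Put

$$X=[G\ \ W]\,O',\qquad \tilde\zeta=\zeta+\sqrt{\omega^2R^2-4\pi^2k}\;W_1 \pmod{2\pi}.$$

Under $\mathcal C_1$,

$$\tilde\zeta=\omega Xs+\xi\pmod{2\pi}, \qquad (8)$$

where

$$s=\omega^{-1}O\big(2\pi\sqrt k\,w',\ \sqrt{\omega^2R^2-4\pi^2k},\ 0,\dots,0\big)'.$$

Given $(O,w,R,\xi)$, the matrix $X$ is standard Gaussian. The vector $s$ has norm $R$ and an independent uniform direction. At a cost of $e^{-p/4}$ in total variation, it may therefore be assumed that $X,s,\xi$ are independent and $s\sim N(0,\sigma^2I_p)$.

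Under $\mathcal C_0$, the vector $\tilde\zeta$ is uniform and independent of $X$. It has the same representation (8), with independent uniform $\xi_n$ in place of normal ones. In both cases $s$ and $\xi$ are used only in the analysis.

*Step 2: compensation of its covariance.* Outside an event of probability at most $e^{-N/2}$, the operator norm satisfies $\|X\|\le3\sqrt N$ (Davidson and Szarek, 2001). On the exceptional event the output is arbitrary. Condition on an $X$ that satisfies the bound, and put

$$\Sigma=\begin{pmatrix}\tau^2I_p&0\\0&\frac12I_N\end{pmatrix},\qquad B=\begin{pmatrix}I_p\\-X\end{pmatrix}.$$

Then

$$\sigma^2\|\Sigma^{-1/2}B\|^2=\sigma^2\|\tau^{-2}I_p+2X'X\|\le19/25.$$

Hence $\Sigma-\sigma^2BB'$ is positive definite. Using fresh randomness, draw

$$\binom{\mu}{b}\sim N(0,\ \Sigma-\sigma^2BB'),\qquad \mu\in R^p,\quad b\in R^N.$$

Define $\lambda=\mu+s$ and $\varepsilon^0=b-Xs$. This pair is obtained by adding the independent vector $Bs$, so its law is $N(0,\Sigma)$. Consequently $\lambda\sim N(0,\tau^2I_p)$, $\varepsilon^0\sim N(0,\frac12I_N)$ and $\xi$ are independent.

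*Step 3: modulation.* For each $n$, independently draw $z_n$ from the p.d.f. proportional to

$$\pi^{-1/2}e^{-(z-b_n)^2}\{1+a\sqrt e\,\cos(\omega z+\vartheta-\tilde\zeta_n)\}. \qquad (9)$$

This function is positive because $a\sqrt e<1$. Its integral differs from 1 by at most $e^{-\omega^2/4}$. The output of $\Psi$ is $(X,y)$, where $y=X\mu+z$.

*Law of the output.* Put $\varepsilon=z-Xs$, so that $y=X\lambda+\varepsilon$. By (8), in terms of $\varepsilon_n$ the function (9) becomes

$$x\mapsto\pi^{-1/2}e^{-(x-\varepsilon_n^0)^2}\{1+a\sqrt e\,\cos(\omega x+\vartheta-\xi_n)\}. \qquad (10)$$

It depends only on $(\varepsilon_n^0,\xi_n)$. These pairs are independent, identically distributed and independent of $\lambda$, with a law that does not depend on $X$. The same is therefore true of the $\varepsilon_n$.

Their common p.d.f. is within $e^{-\omega^2/4}$ in $L_1$ of the expectation of (10). Averaging over $\varepsilon^0_n$ turns the Gaussian factor into $\varphi(x)$. Averaging over $\xi_n$ turns the braces into 1 under $\mathcal C_0$, and into $1+a\cos(\omega x+\vartheta)$ under $\mathcal C_1$.

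The normalization in (6) adds at most $e^{-\omega^2/2}$ in $L_1$. Each $\varepsilon_n$ is thus within $e^{-\omega^2/4}$ of $f_i$ in total variation. Summing over $n$ gives (7).

*Computation.* The steps require Gaussian sampling, orthogonalization, a matrix square root and sampling from (9). The last is done by rejection, with acceptance probability at least $1/3$. Outside an event of probability $o(1)$, these operations give any polynomial number of digits in polynomial time. Under $P_{f_i,\tau}$ every coordinate has a bounded p.d.f. Carrying $N$ extra digits therefore adds only $o(1)$ to the error (7) for the digits read by a test. ∎

Step 2 is what allows $\|s\|^2$ to be of order $p/N$, and hence gives the sharp dependence on $p$. Completing a covariance by an independent Gaussian vector is a known device in lattice cryptography, see Peikert (2010) and Brakerski and Döttling (2020). Rejection sampling on the phase was used by Bruna et al. (2021).

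**Corollary.** Let Assumption H hold, and let $p\ge N^\eta$ and $N^\eta\sqrt{N/p}\le\omega\le N^C$ for some $\eta>0$. Then $P_{\varphi,\tau}$ and $P_{f_{a,\omega,\vartheta},\tau}$ are indistinguishable for $1/N\le\tau^2\le1$.

*Proof.* Take $k=\lfloor N^{\eta/2}\rfloor$ and compose a given test with $\Psi$. The right side of (7) tends to zero. ∎

A bound for tests of unlimited complexity is also needed. Let $H_j$ be the orthonormal Hermite polynomials. The $j$-th chaos on $R^d$ is the span of the products $\prod_iH_{j_i}(z_i)$ with $\sum_i j_i=j$. Norms of functions below are Gaussian $L_2$ norms.

**Lemma.** Let $Z\sim N(0,I_N)$, and let $\Pi$ be an independent, uniformly distributed orthogonal projection of rank $N-p$. If $F$ belongs to the $j$-th chaos, $j\ge1$, then

$$E\big(E[F(Z)\mid\Pi,\Pi Z]\big)^2\le\exp\Big(-\frac{pj}{2N+3j}\Big)\|F\|^2.$$

*Proof.* Consider first the removal of one uniform direction $u$ from $R^d$, and let $\|F\|=1$. Write

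$$F=\sum_lH_l(u'Z)F_l,$$

where $F_l$ depends only on the component of $Z$ orthogonal to $u$. The conditional expectation is $F_0$. Introduce a random integer $J$ with $P(J=l\mid u)=\|F_l\|^2$. Since $H_l'=\sqrt l\,H_{l-1}$,

$$E[J\mid u]=\|\partial_uF\|^2,\qquad E[J(J-1)\mid u]=\|\partial_u^2F\|^2.$$

For the coordinate derivatives, $\sum_i\|\partial_iF\|^2=j$ and $\sum_{i,m}\|\partial_i\partial_mF\|^2=j(j-1)$. Averaging over $u$ gives

$$EJ=\frac jd,\qquad EJ(J-1)=\frac{2j(j-1)+\|\sum_i\partial_i^2F\|^2}{d(d+2)}.$$

The adjoint $\partial_i^*=z_i-\partial_i$ satisfies $\|\partial_i^*Q\|^2=\|\partial_iQ\|^2+\|Q\|^2$. Operators in different coordinates commute, so for $i\ne m$

$$\langle\partial_i^2F,\partial_m^2F\rangle=\langle\partial_m^*\partial_iF,\partial_i^*\partial_mF\rangle\le\|\partial_i\partial_mF\|^2+\tfrac12\big(\|\partial_iF\|^2+\|\partial_mF\|^2\big).$$

Summation yields $\|\sum_i\partial_i^2F\|^2\le j(j-1)+(d-1)j$. Hence $EJ^2\le2j/d+3j^2/d^2$, and

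$$E\|F_0\|^2=P(J=0)\le1-\frac{(EJ)^2}{EJ^2}\le1-\frac{j}{2d+3j}.$$

The function $F_0$ lies in the $j$-th chaos on $u^\perp$. Applying the bound for $d=N,\dots,N-p+1$ proves the Lemma. ∎

**Proposition.** Let $f=\varphi(1+g)$ be a p.d.f. with bounded $g=\sum_{j\ge1}g_jH_j$. Put $U(x)=\sum_jg_j^2x^j$ and $\rho=e^{-p/(5N)}$. Then

$$\limsup_{\tau\to\infty}4\,\mathrm{TV}^2(P_{f,\tau},P_{\varphi,\tau})\le\min\Big\{e^{NU(1)}-1,\ \ e^{NU(\rho)}-1+e^{-p/5}\big(e^{NU(1)}-1\big)\Big\}. \qquad (11)$$

*Proof.* Let $\Pi$ project onto the orthogonal complement of the columns of $X$. The data are equivalent to

$$\big(X,\ \Pi\varepsilon,\ \lambda+(X'X)^{-1}X'\varepsilon\big).$$

As $\tau\to\infty$, replacing the last component by $\lambda$ changes the law by $o(1)$ in total variation. It remains to compare the two laws of $(X,\Pi\varepsilon)$.

Their likelihood ratio is the conditional expectation, under normal noise, of $F=\prod_n(1+g(\varepsilon_n))$. The chaos components of $F$ satisfy

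$$\sum_{j\ge0}\|F_{(j)}\|^2x^j=(1+U(x))^N.$$

Conditioning on $\Pi\varepsilon$ maps each chaos into itself, so the components remain orthogonal. The factor in the Lemma is at most 1. It is also at most $\rho^j+e^{-p/5}$, as the cases $j\le N$ and $j>N$ show. Summing over $j\ge1$ bounds the $\chi^2$ divergence by the right side of (11). Finally, $4\,\mathrm{TV}^2\le\chi^2$. ∎

## 5. ESTIMATION OF $f^{(\alpha)}(t)$ AND $T(t)$

**Theorem 3.** In the setting of Section 2, let $\Phi$ be either $f^{(\alpha)}(t)$ or $T(t)$, and let $\eta>0$.

(i) For all sufficiently large $N$, with the infimum taken over all estimators,

$$N^{-\eta}r_{\rm all}\le\inf_{\hat\Phi}\mathcal R(\hat\Phi)\le Cr_{\rm all}\ln N.$$

(ii) There is a polynomial-time estimator with $\mathcal R(\hat\Phi)\le Cr_{\rm pol}$.

(iii) Let Assumption H hold, and let $p\ge N^{\eta_0}$ for some $\eta_0>0$. Then every polynomial-time estimator satisfies, for all sufficiently large $N$,

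$$\mathcal R(\hat\Phi)\ge N^{-\eta}r_{\rm pol}.$$

If also $N^{1+\eta}\le p/\ell^2$, then $\mathcal R(\hat\Phi)\ge c$.

*Proof. Upper bounds.* For the derivative, choose among the zero estimator and the estimators of Theorem 1 the one with the smallest bound. For the ratio, let $\bar f,\bar f^{(\alpha)}$ be estimators of either type and put

$$\bar T=\bar f^{(\alpha)}(t)\big/\max\{\bar f(t),\varphi(t)/2\}.$$

By (2),

$$\ell^\alpha|\bar T-T(t)|\le C\big(\ell^\alpha|\bar f^{(\alpha)}(t)-f^{(\alpha)}(t)|+|\bar f(t)-f(t)|\big).$$

This proves (ii) and the upper bound in (i).

*Reduction to testing.* Let $f_1$ belong to the class. An estimator defines a test that selects the nearer of the values $\Phi(\varphi)$ and $\Phi(f_1)$. Suppose that the rejection probabilities of this test under $P_{\varphi,\tau}$ and $P_{f_1,\tau}$ differ by at most $1/2$. Then one error probability is at least $1/4$, and

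$$\mathcal R(\hat\Phi)\ge\tfrac18\,\ell^\alpha|\Phi(f_1)-\Phi(\varphi)|. \qquad (12)$$

A polynomial-time estimator gives a polynomial-time test. Fix $0<\gamma<\eta/2$.

*Lower bound in (i).* Put $m=\lceil1/\gamma\rceil$. Choose a smooth function $\psi$ supported in $[-1,1]$, equal to $x^\alpha/\alpha!$ near zero and orthogonal to all polynomials of degree less than $m$. The moments can be adjusted on $[1/2,1]$. For $h\le\ell$ put

$$f_1(x)=\varphi(x)+c_0(h/\ell)^\beta\psi((x-t)/h).$$

For a small constant $c_0$, this p.d.f. belongs to the class. For both functionals,

$$\ell^\alpha|\Phi(f_1)-\Phi(\varphi)|\ge c(h/\ell)^\nu.$$

In the notation of the Proposition,

$$NU(1)\le Cc_0^2N\ell(h/\ell)^{2\beta+1}. \qquad (13)$$

First take $h=\ell(N\ell)^{-1/(2\beta+1)}$. For small $c_0$ and large $\tau$, the first bound in (11) permits the use of (12). Thus every estimator satisfies

$$\mathcal R(\hat\Phi)\ge cv(N). \qquad (14)$$

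Next take

$$h=\min\big\{\ell,\ \ N^{-\gamma}\sqrt{p/N},\ \ \ell(N\ell/p)^{-1/(2\beta+1)}\big\}.$$

By (13), $NU(1)\le p/100$ for small $c_0$. Hence $e^{-p/5}(e^{NU(1)}-1)\le1/20$.

Cramér's inequality $|H_j(x)|\le Ce^{x^2/4}$, which is uniform in $j$, gives $|H_j^{(m)}|\le Cj^{m/2}$ on $[t-1,t+1]$. Taylor's formula and the vanishing moments of $\psi$ then give

$$|g_j|=\Big|\int(f_1-\varphi)H_j\,dx\Big|\le Ch^{m+1}j^{m/2}.$$

Therefore

$$NU(\rho)\le CNh^{2m+2}\sum_jj^me^{-pj/(5N)}\le CN(h^2N/p)^{m+1}\to0.$$

The second bound in (11) and inequality (12) yield

$$\mathcal R(\hat\Phi)\ge cN^{-2\gamma}\min\{1,q_N,v(N/p)\}.$$

Since $r_{\rm all}\le v(N)+\min\{1,q_N,v(N/p)\}$, this and (14) prove (i).

*Proof of (iii).* Decrease $\gamma$ so that $\gamma\le\eta_0$. Let $\tau^2=1/N$, and let $f_1$ be the p.d.f. (6) with

$$\omega=\max\{1/\ell,\ N^\gamma\sqrt{N/p}\},\qquad a=c_0(\omega\ell)^{-\beta},\qquad \vartheta=-\omega t-\pi\alpha/2.$$

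Then $[f_1-\varphi]_\beta\le Ca\omega^\beta=Cc_0\ell^{-\beta}$ and $|f_1/\varphi-1|\le Cc_0$. So $f_1$ belongs to the class for small $c_0$. As $\omega\to\infty$, the Leibniz rule gives

$$f_1^{(\alpha)}(t)-\varphi^{(\alpha)}(t)=a\omega^\alpha\varphi(t)(1+o(1)),\qquad f_1(t)-\varphi(t)=O(a).$$

Hence, for both functionals,

$$\ell^\alpha|\Phi(f_1)-\Phi(\varphi)|\ge c(\omega\ell)^{-\nu}\ge cN^{-2\gamma}\min\{1,q_N\}.$$

By the Corollary, (12) applies to every polynomial-time estimator for large $N$. Together with (14), this proves the first assertion. If $N^{1+\eta}\le p/\ell^2$, then $\omega=1/\ell$ and the separation is constant, which proves the second. ∎

For example, let $p\asymp\sqrt N$. For the score $f'/f$ with $\nu=2$ and $\ell=N^{-1/3}$, the minimax risk is $N^{-1/21+o(1)}$. Under Assumption H, no polynomial-time estimator has risk tending to zero.

A gap also occurs on fixed classes of low smoothness. For $p\asymp\sqrt N$, $\alpha=0$, $\nu=1/4$ and $\ell=1$, the rates are $r_{\rm all}\asymp N^{-1/12}$ and $r_{\rm pol}\asymp N^{-1/16}$.

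**Remark 1.** The lower bounds do not use the condition $\nu\le2$. A class with $\nu>2$ is contained in one with $\nu=2$ and a larger $L$. The critical sample sizes $p/\ell$ and $p/\ell^2$ are therefore the same for every $\nu>0$. Exact rates for $\nu>2$ are not claimed.

## 6. IDENTIFICATION OF REGRESSION AND AUTOREGRESSION

For fixed $p$ and fixed regular noise, knowledge of the score replaces the noise variance by the inverse Fisher information in the asymptotic error for $\lambda$. The next theorem shows that this gain can be computationally inaccessible when $p$ grows.

Let $f=f_{1/2,\omega,0}$. This p.d.f. is symmetric and analytic, and its score is

$$-x-\frac{\omega\sin\omega x}{2+\cos\omega x}.$$

As $\omega\to\infty$, its variance tends to 1 and its Fisher information is of order $\omega^2$. Denote by $\lambda^*$ the least squares estimator from all $N$ observations. Its error is of order $\sqrt{p/N}$.

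**Theorem 4.** Let $p\ge N^\eta$ and $N^\eta\sqrt{N/p}\le\omega\le N^C$ for some $\eta>0$. Let the p.d.f. $f=f_{1/2,\omega,0}$ be known, and let $\lambda\sim N(0,I_p)$.

(i) Under Assumption H, for every polynomial-time estimator $\bar\lambda$ and every $0<\delta<1$,

$$P\big(\|\bar\lambda-\lambda\|^2\le(1-\delta)\|\lambda^*-\lambda\|^2\big)\to0.$$

(ii) If $p\ln N=o(N)$, there is an estimator $\check\lambda$ with $\|\check\lambda-\lambda\|=o_P(1/\omega)$.

*Proof.* (i) Use the Corollary with $2N$ observations and $\tau=1$. Compute $\bar\lambda$ and $\lambda^*$ from the first $N$ observations, whose design matrix is denoted by $X$. Let $u$ be the unit vector along $\bar\lambda-\lambda^*$, or a fixed unit vector if the two coincide. Put $\Delta=\lambda-\lambda^*$ and

$$S=N^{-1/2}\sum_{n=N+1}^{2N}(u'x_n)(y_n-x_n'\lambda^*).$$

Given $\lambda$, $u$ and the first half of the sample, $S$ has mean $\sqrt N\,u'\Delta$ and variance at most $C(1+\|\Delta\|^2)$. Hence $S=\sqrt N\,u'\Delta+O_P(1)$ under both noise laws.

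For normal noise, the law of $\Delta$ given $u$ and the first half is $N(-\Gamma\lambda^*,\Gamma)$, where $\Gamma=(X'X+I_p)^{-1}$. Here $\|\Gamma\|=O_P(1/N)$ and $\|\lambda^*\|=O_P(\sqrt p)$. It follows that $S=O_P(1)$, so $P(S>p^{1/4})\to0$. This test is polynomial-time, so the same limit holds for the noise p.d.f. $f$.

Under $f$, the vector $-X\Delta$ is the projection of $\varepsilon$ onto an independent uniform subspace of dimension $p$. Hence $\|X\Delta\|^2/p\to1$ in probability, and $\|\Delta\|^2\ge p/(10N)$ with probability tending to one.

On the event in (i), $u'\Delta>0$ and

$$(1-\delta)\|\Delta\|^2\ge\|\bar\lambda-\lambda\|^2\ge\|\Delta\|^2-(u'\Delta)^2.$$

Thus $u'\Delta\ge\sqrt\delta\,\|\Delta\|$. Outside an event of probability $o(1)$, this implies $S>p^{1/4}$, which proves (i).

(ii) Let $\check\lambda$ maximize

$$Q(\mu)=\frac1N\sum_{n=1}^N\cos\big(\omega(y_n-\mu'x_n)\big)$$

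over $\|\mu-\lambda^*\|\le1$. With probability tending to one, this ball contains $\lambda$ and lies in the ball $\|\mu-\lambda\|\le2$. Given $\lambda$,

$$EQ(\mu)=(\tfrac14+o(1))\exp(-\omega^2\|\mu-\lambda\|^2/2),$$

where the $o(1)$ term does not depend on $\mu$.

When $\|X\|\le3\sqrt N$, both $Q$ and $EQ$ have Lipschitz constant at most $3\omega$. The larger ball has a net of mesh $1/(N\omega)$ with at most $e^{Cp\ln N}$ points. Hoeffding's inequality on this net gives $\sup|Q-EQ|=o_P(1)$ over the ball. The inequality $Q(\check\lambda)\ge Q(\lambda)$ then forces $\omega\|\check\lambda-\lambda\|\to0$ in probability. ∎

**Remark 2.** The computational lower bound carries over to dependent observations. The process $Y_n=(x_{n+1}',y_n)'$, with $y_0=0$, satisfies

$$Y_n=\Lambda Y_{n-1}+\binom{x_{n+1}}{\varepsilon_n},\qquad \Lambda=\begin{pmatrix}0&0\\ \lambda'&0\end{pmatrix}.$$

For the prior used in Theorem 3(iii), $\|\Lambda\|=\|\lambda\|\le2/3$ with probability tending to one. That lower bound therefore also holds for the p.d.f. of one noise coordinate in first-order autoregressions of dimension $p+1$ with $\|\Lambda\|\le2/3$.

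## 7. CONCLUSION

For scalar noise and Gaussian regressors, the minimax rates for $f^{(\alpha)}(t)$ and $f^{(\alpha)}(t)/f(t)$ with $\nu\le2$ have been determined up to $N^{o(1)}$. Details of width $\ell$ can be recovered from about $p/\ell$ observations, even though the least squares residuals are then much too coarse to show them.

If continuous LWE is hard and $p$ grows as a power of $N$, polynomial-time procedures need about $p/\ell^2$ observations. This is the sample size at which the error in the residuals becomes smaller than $\ell$. Under these assumptions, a smallness condition on the residual error is necessary for fast estimation, although it is not necessary statistically.

Rates for non-Gaussian regressors, and computational lower bounds for scalar autoregressions of growing order, are not obtained here.

## 8. REFERENCES

Barbier, J., F. Krzakala, N. Macris, L. Miolane and L. Zdeborová (2019). 'Optimal errors and phase transitions in high-dimensional generalized linear models'. *Proc. Natl. Acad. Sci. USA*, **116**, 5451–5460.

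Bickel, P.J. (1982). 'On adaptive estimation'. *Ann. Statist.*, **10**, 647–671.

Brakerski, Z. and N. Döttling (2020). 'Hardness of LWE on general entropic distributions'. In: *Advances in Cryptology, EUROCRYPT 2020*.

Bruna, J., O. Regev, M.J. Song and Y. Tang (2021). 'Continuous LWE'. In: *Proc. 53rd ACM Symposium on Theory of Computing*.

Chen, G. and R.A. Lockhart (2001). 'Weak convergence of the empirical process of residuals in linear models with many parameters'. *Ann. Statist.*, **29**, 748–762.

Chernozhukov, V., D. Chetverikov and K. Kato (2014). 'Gaussian approximation of suprema of empirical processes'. *Ann. Statist.*, **42**, 1564–1597.

Davidson, K.R. and S.J. Szarek (2001). 'Local operator theory, random matrices and Banach spaces'. In: *Handbook of the Geometry of Banach Spaces*, **1**, 317–366. North-Holland, Amsterdam.

Diakonikolas, I., C. Gao, D.M. Kane, J. Lafferty and A. Pensia (2025). 'Information-computation tradeoffs for noiseless linear regression with oblivious contamination'. In: *Advances in Neural Information Processing Systems*.

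Efromovich, S. (2005). 'Estimation of the density of regression errors'. *Ann. Statist.*, **33**, 2194–2227.

El Karoui, N. and E. Purdom (2018). 'Can we trust the bootstrap in high-dimensions? The case of linear models'. *J. Mach. Learn. Res.*, **19**. arXiv:1608.00696.

Gupte, A., N. Vafa and V. Vaikuntanathan (2022). 'Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures'. In: *Proc. 63rd IEEE Symposium on Foundations of Computer Science*.

Koshkin, G. and V. Vasil'iev (2002). 'Nonparametric ratio estimation of a multivariate density derivatives from dependent observations'. In: *Proc. 15th IFAC Triennial World Congress*, Barcelona.

Mammen, E. (1996). 'Empirical process of residuals for high-dimensional linear models'. *Ann. Statist.*, **24**, 307–335.

Nemirovskii, A.S. and Ya.Z. Tsypkin (1984). 'On optimal algorithms of adaptive control'. *Avtom. Telemekh.*, 12, 64–77 (in Russian).

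Peikert, C. (2010). 'An efficient and parallel Gaussian sampler for lattices'. In: *Advances in Cryptology, CRYPTO 2010*.

Robinson, P.M. (1986). 'Nonparametric estimation from time series residuals'. *Cah. Cent. Étud. Rech. Opér.*, **28**, 197–202.

Song, M.J., I. Zadik and J. Bruna (2021). 'On the cryptographic hardness of learning single periodic neurons'. In: *Advances in Neural Information Processing Systems*.

van der Vaart, A.W. and J.A. Wellner (1996). *Weak convergence and empirical processes.* Springer, New York.
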